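# Approximating Fair $k$-Min-Sum-Radii: Constant $k$ Is the General Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $k$-min-sum-radii problem, a point set has to be partitioned into at most $k$ clusters whose radii have the smallest possible sum. Most algorithms for its fair variants run in polynomial time only for constant $k$. Many of them use a single property of fairness, namely that it is *mergeable*: the union of two fair clusters is fair. Is the restriction to constant $k$ necessary?

We show that it is not. For every mergeable constraint and in every finite metric space, $\alpha$-approximation algorithms for constant $k$ yield a randomized polynomial-time $(1+\varepsilon)\alpha$-approximation for arbitrary $k$.

As a consequence, we determine the approximability of the problem under general mergeable constraints. The ratio $4/3+\varepsilon$ can be achieved in polynomial time. Every ratio below $4/3$ is NP-hard, already for $k=2$ and a group fairness constraint. The best previous ratio was $2+\varepsilon$, and it required time exponential in $k$.

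## 1 Introduction

The *$k$-min-sum-radii* problem ($k$-MSR) asks for a partition of a point set $P$ into at most $k$ clusters that minimizes the sum of the cluster radii. Its closest relatives are $k$-center, which counts only the largest radius, and $k$-min-sum-diameters. With centers at input points, all three can be solved exactly for constant $k$ (see [5] for diameters). For the two relatives this says little about the general case, where every ratio below $2$ is NP-hard (see [11] for diameters).

Unconstrained $k$-MSR behaves better. After constant-factor approximations [9, 7] and a quasi-polynomial approximation scheme [15], Grandoni, Gupta and Yadav recently gave a PTAS [17]. A faster deterministic scheme that allows outliers followed [20].

Less is known about fair clustering. Here the points have colors, and the share of each color in each cluster has to lie in a prescribed range [10, 6]. Drexler, Hennes, Lahiri, Schmidt and Wargalla [12] began the study of fair $k$-MSR. They worked with all *mergeable* constraints (cf. [1]), that is, conditions on single clusters that are preserved when two disjoint clusters are united. For these they gave a PTAS in Euclidean space, provided that $k$ is constant.

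In general metrics, the ratio for mergeable constraints then went from $6+\varepsilon$ [8] to $4+\varepsilon$ [3], $8/3+\varepsilon$ [14] and $2+\varepsilon$ [16], always in time exponential in $k$. For arbitrary $k$, Bagheri Nezhad, Bandyapadhyay and Chen [2] obtained the ratios $144$ and $180$ for two special fairness notions. They left general ranges open.

#### Our Result

Under a mergeable constraint, the number of clusters has no influence on the achievable ratio.

**Theorem 1.** *For every $0<\varepsilon<1$ there is a number $\kappa=2^{O(1/\varepsilon^2)}$ with the following property. Consider a $k$-MSR instance with a mergeable constraint in a metric space of size $n$. Suppose that a subroutine, given $Q\subseteq P$ and $j\le\kappa$, returns an $\alpha$-approximate feasible $j$-clustering of $Q$ whenever one exists. Then a randomized algorithm with $n^{2^{O(1/\varepsilon^2)}}$ steps and subroutine calls finds a $(1+\varepsilon)\alpha$-approximate feasible $k$-clustering of $P$ with probability at least $1/2$.*

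The sets on which the subroutine is called do not depend on the constraint. Theorem 1 lets us find the optimal ratio for the class of all mergeable constraints.

**Theorem 2.** *For every fixed $\varepsilon>0$, metric $k$-MSR under any mergeable constraint that can be tested in polynomial time has a randomized polynomial-time $(4/3+\varepsilon)$-approximation. Every ratio below $4/3$ is NP-hard, even for $k=2$ and exact fairness with overlapping groups. If the centers have to be chosen from a separate set, both statements hold with $3/2$ in place of $4/3$.*

Since the hardness holds for $k=2$, these ratios are also optimal among algorithms parameterized by $k$. Other subroutines give further results, which we collect in Appendix B. Among them is a PTAS in every metric when the groups are disjoint, for any number of groups.

**How We Obtain the Reduction.** As in [12], we aim for a solution that arises from an optimal one by merging clusters. We split $P$ recursively and at random, and we hope never to cut an optimal cluster. We can stop at a set whose optimal clusters can be merged into $\kappa$ clusters at almost no extra cost. For any other set there are two cases.

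- If the optimal clusters have small total radius in every neighborhood, we carve out small balls with random radii.
- Otherwise we grow a region along the optimal clusters until there is room to cut around it. The region either has small diameter or is a set at which we can stop.

A single split may succeed with probability only $1/\mathrm{poly}(n)$, and the recursion has logarithmic depth. To keep the running time polynomial, we guess places with many points first. An unlikely guess then concerns a place with few points, and the recursion shrinks quickly there. In the second case this argument only works on average over the optimal clusters, so we abandon a small fraction of them.

**Further Related Work.** Several of our tools have precedents. Gibson et al. [15] applied random partitions to $k$-MSR, and guessed the clusters that are cut. The parameterized schemes of [16] use random cuts that miss all optimal clusters. They also grow balls and charge the growth to the absorbed clusters. Exponentially distributed radii appear in [4], the telescoping of logarithmic ball sizes in [13], and repeated trials inside a recursion in [18]. The algorithms of [8, 3, 14] merge overlapping balls. Lemma 8 is an argument of that kind, and we claim no novelty for it.

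**Preliminaries.** An instance consists of points $P$, permitted centers $F$, a metric $d$ on $P\cup F$, and a number $k$. The standard case is $F=P$. Distinct points may have distance zero. Let $n=|P\cup F|\ge2$, and write
$$B(c,r)=\{x\in P\mid d(c,x)\le r\},\qquad \operatorname{cost}(X)=\min_{c\in F}\max_{x\in X}d(c,x).$$
A *$j$-clustering* is a partition into at most $j$ nonempty sets, and its cost is the sum of their costs. It is *feasible* if each of the sets satisfies the constraint. We assume that $P$ has a feasible $k$-clustering.

Logarithms are binary, and $O_\varepsilon(\cdot)$ hides a factor $2^{O(1/\varepsilon^2)}$. We write $\operatorname{Exp}(\lambda)$ for an exponential random variable of rate $\lambda$. Random radii are only compared with input distances, so polynomially many bits of precision suffice.

Every tree with nonnegative node weights of total $L$ has a *centroid*, a node whose removal leaves only components of weight at most $L/2$.

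## 2 From Arbitrary $k$ to Constant $k$

Let $\varepsilon\le2^{-10}$ be a power of two, and set
$$\delta=\varepsilon^3\,2^{-4/\varepsilon^2},\qquad\kappa=1/\delta .$$
We will lose a factor $1+204\varepsilon$ and rescale $\varepsilon$ at the end.

For the analysis, fix an optimal feasible clustering $\mathscr C$. Until the end of Section 2.2, *cluster* means a member of $\mathscr C$. A cluster $C$ has radius $r_C=\operatorname{cost}(C)$ and lies in a ball $B_C$ of this radius with center in $F$. The *weight* $\mu$ of a family of clusters, or of their union, is the sum of their radii.

**Definition 3.** A set *cuts* a cluster if it contains some but not all of its points. It is *closed* if it cuts no cluster. A closed set $Q$ is *simple* if its clusters can be merged into at most $\kappa$ sets of total cost at most $(1+200\varepsilon)\mu(Q)$.

For any point $x$, the radii $\rho$ for which $B(x,\rho)$ cuts $C$ form an interval of length at most $2r_C$. Every nonempty closed set $Q$ satisfies
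$$\operatorname{cost}(Q)\le\operatorname{diam}(Q)+\min_{C\subseteq Q}r_C.\tag{1}$$
If $Q$ is not simple, it has at least two clusters and $\operatorname{cost}(Q)>\mu(Q)$. Then (1) gives $\mu(Q)<2\operatorname{diam}(Q)$.

A set $Q$ of positive diameter has *level* $i$ if $2^{i-1}<\operatorname{diam}(Q)\le2^i$. We then write
$$D=2^i,\qquad s=\varepsilon D,\qquad w(Q)=\max_{y\in Q}|Q\cap B(y,s)|.$$
A closed set $Q$ that is not simple is called *sparse* if, for every $y\in Q$, the clusters of $Q$ that meet $B(y,4s)$ have weight at most $s/2$. Otherwise it is called *dense*. In both cases $\mu(Q)<2D$.

### 2.1 The Splitting Algorithm and the Main Lemma

The *$\sigma$-net* of $Q$ is a sequence $x_1,x_2,\dots$ chosen greedily. Among the points of $Q$ at distance more than $2\sigma$ from $x_1,\dots,x_{j-1}$, the point $x_j$ maximizes $|Q\cap B(x_j,\sigma)|$. The sequence ends when no such point is left. The *rank* of $y\in Q$ is the least $j$ with $d(y,x_j)\le2\sigma$.

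A point of rank $j$ was a candidate in each of the first $j$ steps, and the balls $B(x_1,\sigma),\dots,B(x_j,\sigma)$ are disjoint. Hence
$$\operatorname{rank}(y)\le\frac{|Q|}{|Q\cap B(y,\sigma)|}.\tag{2}$$

The algorithm does not know whether $Q$ is sparse or dense, so it tosses a coin. Empty parts are dropped from its output.

> **Algorithm 1: Split$(Q)$**
>
> With probability $1/2$:
>
> 1. Compute the $s$-net of $Q$ and set $m=\lceil2(|Q|/w(Q))^2\rceil$.
> 2. For each net point $x_j$ with $j\le m$, draw $\rho_j=2s+\operatorname{Exp}(\ln(2m)/s)$.
> 3. Assign each point of $Q$ to the first ball $B(x_j,\rho_j)$ that contains it. Return these parts, and the uncovered points as one more part.
>
> Otherwise:
>
> 4. Draw $\tau$ uniformly from $\{2^{-a}\varepsilon^2D\mid a=1,\dots,4/\varepsilon^2\}$. Set $\eta=\varepsilon\tau$ and compute the $\eta$-net of $Q$. Draw an index $m$ of the net with probability proportional to $1/m^2$.
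> 5. Draw a number uniformly from $\{1,\dots,\kappa\}$, and draw that many balls independently. With probability $1/2$, a ball is $B(x_j,t)$ for uniform $j\le m$ and $t\in\{\eta,2\eta,\dots,9s\}$. Otherwise it is $B(c,d(c,p))$ for uniform $c\in F$ and $p\in P$. Let $A$ be the set of points of $Q$ in these balls.
> 6. Let $J=\{j\le m\mid d(x_j,A)\le3\eta\}$. Draw $\rho_0$ uniformly from $[0,\eta]$, and draw $\rho_j=2\eta+\operatorname{Exp}(\ln(2m)/\eta)$ for each $j\in J$.
> 7. Return $\{X,Q\setminus X\}$, where $X$ consists of all $y\in Q$ with $d(y,A)\le\rho_0$ or $y\in\bigcup_{j\in J}B(x_j,\rho_j)$.

All radii are drawn independently. Note that $\eta\ge\delta D$ and $D/\tau\le\varepsilon\kappa$. Both branches rely on the following lemma.

**Lemma 4.** *Let $\mathscr D$ be a family of clusters, let $z_1,\dots,z_q$ be points with $q\le m$, and let $0\le a<b$ and $\sigma>0$. Suppose that for each $j$, the radii $\rho\in[a,b]$ for which $B(z_j,\rho)$ cuts no member of $\mathscr D$ have measure at least $\sigma$. Draw $\rho_j=a+\operatorname{Exp}(\ln(2m)/\sigma)$ independently. With probability at least $\frac12(2m)^{-2\mu(\mathscr D)/\sigma}$, the following holds: all $\rho_j$ are at most $b$, and every member of $\mathscr D$ that meets some ball $B(z_j,\rho_j)$ is contained in the first such ball.*

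*Proof.* Let $\lambda=\ln(2m)/\sigma$. We show by induction on $q$ that the probability is at least $(1-\frac1{2m})^qe^{-2\lambda\mu(\mathscr D)}$, which implies the lemma. For $q=0$ there is nothing to prove.

Let $G\subseteq[a,b]$ be the set of radii for which the ball around $z_1$ cuts no member of $\mathscr D$. For $\rho\in G$, let $g(\rho)$ be the measure of $G\cap[a,\rho]$, and let $\mathscr D_\rho$ consist of the members inside $B(z_1,\rho)$. A member that is cut at a smaller radius meets $B(z_1,\rho)$ and therefore belongs to $\mathscr D_\rho$. Thus
$$\rho-a\le g(\rho)+2\mu(\mathscr D_\rho).$$
The hypothesis remains true for $\mathscr D\setminus\mathscr D_\rho$ and $z_2,\dots,z_q$. By induction, the probability is at least $(1-\frac1{2m})^{q-1}$ times
$$\int_G\lambda e^{-\lambda(\rho-a)}\,e^{-2\lambda(\mu(\mathscr D)-\mu(\mathscr D_\rho))}\,\mathrm d\rho\;\ge\;e^{-2\lambda\mu(\mathscr D)}\int_G\lambda e^{-\lambda g(\rho)}\,\mathrm d\rho .$$
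The last integral equals $1-e^{-\lambda|G|}\ge1-\frac1{2m}$. ∎

Call a partition of a sparse set $Q$ *good* if all its parts are closed, and every part either has diameter at most $D/2$ or consists of points $y$ with $|Q\cap B(y,s)|\le w(Q)^2/(2|Q|)$.

**Lemma 5.** *If $Q$ is sparse, then Split$(Q)$ is good with probability at least $(2|Q|/w(Q))^{-O(1/\varepsilon)}$.*

*Proof.* Suppose that the first branch is taken. Around each net point, the radii in $[2s,4s]$ that cut a cluster of $Q$ have measure at most $s$. We apply Lemma 4 with $\sigma=s$. With probability at least $\frac12(2m)^{-4/\varepsilon}$, all parts are closed and those assigned to balls have diameter at most $8s\le D/2$.

An uncovered point $y$ has rank greater than $m$. By (2), $|Q\cap B(y,s)|\le|Q|/m\le w(Q)^2/(2|Q|)$. Finally, $2m\le(2|Q|/w(Q))^3$. ∎

Now let $Q$ be dense. We first fix the values that Step 4 should draw. Let $N(\tau)$ be the number of clusters of $Q$ with radius greater than $\tau$. The $4/\varepsilon^2$ possible values of $\tau$ are distinct powers of two, so $\sum_\tau\tau N(\tau)\le2\mu(Q)<4D$. We can therefore fix $\tau$ such that $N=N(\tau)$ satisfies
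$$\tau N\le\varepsilon^2D.\tag{3}$$
These $N$ clusters are *large*, and the other clusters of $Q$ are *small*.

The rank of a cluster is the largest rank of its points in the $\eta$-net. Let $m$ be the least positive integer such that the clusters of rank greater than $m$ have weight at most $\eta/4$. We call those clusters *rare*, and we set
$$\psi(Q)=\log(2m)+N\log n .$$

Call a partition $\{X,Q\setminus X\}$ of the dense set $Q$ *good* if $X$ is closed, $\mu(X)\ge\delta D$, and $X$ is simple or has diameter at most $D/2$. The following is our main lemma.

**Lemma 6.** *If $Q$ is dense, then Split$(Q)$ is good with probability at least $2^{-O_\varepsilon(\psi(Q))}$.*

*Proof.* We only consider points and clusters of $Q$.

*1. Growing a region.* We choose balls one after another, and $A$ denotes the set of points covered so far. If there is a large cluster $C$, the first ball is $B_C$.

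Otherwise, choose $y$ such that the clusters meeting $B(y,4s)$ have weight more than $s/2$. One of them, $C_0$, is not rare. So some $x_j$ with $j\le m$ lies within $2\eta$ of a point of $C_0\cap B(y,4s)$. The first ball is then the *seed* $B(x_j,9s)$, which contains $B(y,4s)$.

Call a cluster *open* if it is not contained in $A$. We apply the following rules for as long as possible.

- **(G1)** If an open large cluster $C$ has distance at most $2\tau$ from $A$, add $B_C$.
- **(G2)** Let $j\le m$ with $d(x_j,A)\le3\eta$, and let $t\in[\tau,3\tau]$ be a multiple of $\eta$. If the open small clusters contained in $B(x_j,t)$ have weight at least $t/2-2\eta$, add this ball.

We call a ball added by (G2) a *probe*, and the weight in that rule its *gain*. Every gain is at least $\tau/4$, and no cluster contributes to two gains. So there are at most $8D/\tau$ probes. The total number of balls is at most
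$$1+N+8D/\tau\le1+10D/\tau\le\kappa.\tag{4}$$
From now on, $A$ is the final set and $J$ is as in Step 6.

*2. There is room to cut.* Let $j\in J$. We claim that the radii $\rho\in[2\eta,\tau]$ for which $B(x_j,\rho)$ cuts no open cluster have measure at least $\eta$.

Suppose not. Let $\mathscr E$ consist of the open clusters that meet $B(x_j,\tau)$. They have distance at most $\tau+3\eta\le2\tau$ from $A$, so they are small, as (G1) does not apply. Let $t'\in[\tau,3\tau]$ be minimal such that $B(x_j,t')$ contains them all.

Every radius in $[\tau,t')$ cuts a member of $\mathscr E$. By assumption, so does a subset of $[2\eta,\tau]$ of measure more than $\tau-3\eta$. Hence $2\mu(\mathscr E)>t'-3\eta$. If we round $t'$ up to a multiple $t$ of $\eta$, then $\mu(\mathscr E)>t/2-2\eta$. So (G2) still applies, a contradiction.

*3. The cut.* Suppose that Split takes the second branch and draws our $\tau$, our $m$ and our balls. At most $N$ of the balls have the form $B_C$, and Step 5 chooses among $9s/\eta\le\kappa$ values of $t$. So this happens with probability at least
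$$\frac12\cdot\frac{\varepsilon^2}4\cdot\frac1{2m^2}\cdot\frac1\kappa\cdot(2m\kappa)^{-\kappa}\,n^{-2N}.$$
Write $X=A'\cup Y$, where $A'=\{y\mid d(y,A)\le\rho_0\}$ and $Y=\bigcup_{j\in J}B(x_j,\rho_j)$. Consider two independent events.

- The set $A'$ cuts no rare cluster. The diameters of the rare clusters sum to at most $\eta/2$, so this has probability at least $1/2$.
- The set $Y$ cuts no open cluster, and $\rho_j\le\tau$ for all $j\in J$. By part 2 and Lemma 4, this has probability at least $\frac12(2m)^{-4/\delta}$.

The product of the three bounds is $2^{-O_\varepsilon(\psi(Q))}$. We assume that all of this happens and show that the partition is good.

A cluster that is not open lies in $A$. An open cluster that is not rare and meets $A'$ has a point of $A'$ within $2\eta$ of some $x_j$ with $j\le m$. Then $j\in J$, so the cluster meets $Y$ and is contained in $Y$. Every other cluster is cut by neither $A'$ nor $Y$. Hence $X$ is closed.

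It follows that $X$ contains every cluster that meets the first ball, so $\mu(X)\ge\tau\ge\delta D$. Moreover, every point of $X$ is within $2\tau$ of $A$.

*4. Merging the clusters of $X$.* Let probe $i$ have center $z_i$, radius $t_i$ and gain $\mu_i$, and set $\ell_i=t_i+3\eta$. Then
$$\ell_i\le4\tau\qquad\text{and}\qquad\ell_i\le2\mu_i+7\eta\le(2+28\varepsilon)\mu_i.\tag{5}$$
As the *parent* of probe $i$, choose an earlier ball that contains a point within $3\eta$ of $z_i$. If the parent is a probe $i'$, then $d(z_i,z_{i'})\le\ell_{i'}$. The parent relation divides the probes into trees. The parent of the root of such a tree is the seed or the ball of a large cluster.

Consider one tree, with node weights $\ell_i$ of total $L$ and with centroid $v$. Take the path from $v$ to any probe $i$, and charge each edge to its parent end. Every node is charged at most once, except that the highest one may be charged twice. The nodes other than $v$ weigh at most $L/2$ in total. Therefore $d(z_v,z_i)\le L/2+8\tau$.

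Probe $v$ contains a small cluster, whose center is within $4\tau$ of $z_v$. All points in the probes of the tree are thus within $L/2+15\tau$ of this center. Call the tree *long* if $L\ge\tau/\varepsilon$. We take the following balls, all with centers in $F$:

- for each long tree, the ball of radius $L/2+19\tau$ around the center just found;
- for each large cluster $C\subseteq X$, the ball $B_C$ with its radius increased by $2\tau/\varepsilon$;
- if there is a seed, the ball of radius $11s$ around the center of $C_0$.

The center of $C_0$ is within $2\tau$ of the center of the seed, and $2\tau/\varepsilon\le s$. So the last ball contains all points within $2\tau/\varepsilon$ of the seed.

The points of a tree that is not long are within $L+31\tau\le2\tau/\varepsilon-4\tau$ of the parent of its root. Consequently, the $4\tau$-neighborhood of any point of $A$ lies in one of the listed balls. Each small cluster of $X$ lies in such a neighborhood, and each large one has its own ball.

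We assign every cluster of $X$ to a listed ball that contains it, and merge the clusters assigned to the same ball. By the count in (4), this leaves at most $\kappa$ sets. By (5), the radius used for a long tree is at most $(\frac12+19\varepsilon)(2+28\varepsilon)\le1+53\varepsilon$ times the sum of its gains. Gains come only from small clusters. Using (3), the total cost is therefore at most
$$(1+53\varepsilon)\mu(X)+2N\tau/\varepsilon+11s\;\le\;(1+53\varepsilon)\mu(X)+13\varepsilon D.\tag{6}$$

*5. The diameter.* The first ball has diameter at most $18s$ or $2r_C$. Rule (G1) increases the diameter of $A$ by at most $2\tau+2r_C\le4r_C$. Rule (G2) increases it by at most $2\ell_i\le5\mu_i$. Hence
$$\operatorname{diam}(X)\le5\mu(X)+18s+4\tau\le5\mu(X)+19\varepsilon D.$$
If $\operatorname{diam}(X)>D/2$, this gives $\mu(X)>D/11$. Then (6) is at most $(1+196\varepsilon)\mu(X)$, and $X$ is simple. ∎

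### 2.2 Paying for the Guesses

We now follow a sequence of good splits. Join two points of $P$ if their distance is at most $2\mu(P)$. The connected components are closed and have diameter at most $2n\mu(P)$. They are the roots of a *good forest*. A node $Q$ of this forest is a leaf if one of the following holds:

- $Q$ is simple;
- $Q$ is *tiny*, meaning that $\operatorname{diam}(Q)\le\varepsilon\mu(P)/n$;
- $Q$ is *abandoned*, meaning that it is dense and the values $\psi$ of its dense proper ancestors sum to more than $\Lambda\log n$.

The constant $\Lambda$ is chosen below. Every other node is an *inner* node, and its children are the parts of some good partition. These parts are proper subsets, so the forest is finite. For an inner node $Q$, let $p(Q)$ be the probability that Split$(Q)$ is good.

**Lemma 7.** *There is a $\Lambda=O_\varepsilon(1)$ such that every good forest has the following properties.*

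1. *The clusters in each leaf can be merged into at most $\kappa$ sets, such that the total cost over all leaves is at most $(1+204\varepsilon)\mu(P)$.*
2. *On every path from a root to a leaf, the product of $2/p(Q)$ over the inner nodes is at most $n^{O_\varepsilon(1)}$.*

*Proof.* Fix a path from a root to a leaf. Let $n_i$ be the size of its largest node of diameter at most $2^i$, or $1$ if there is no such node. Set $g=\log(1/\delta)$ and
$$\varphi_i=\log(2n_i/n_{i-g}).$$
The sequence $n_i$ is nondecreasing and lies between $1$ and $n$, so $\sum_{i\in\mathbb Z}\log(n_i/n_{i-g})\le g\log n$. Inner nodes occur on only $O(\log(n/\varepsilon))$ levels. Summing over these levels gives
$$\sum_i\varphi_i=O_\varepsilon(\log n).\tag{7}$$
If $Q$ is an inner node of level $i$ on the path and $y$ is a point of the leaf, then
$$|Q|\le n_i\qquad\text{and}\qquad|Q\cap B(y,\delta D)|\ge n_{i-g}.\tag{8}$$
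Indeed, every node of the path with diameter at most $\delta D=2^{i-g}$ is a subset of $Q$ that contains $y$.

*Sparse nodes.* Let $Q_1\supset\dots\supset Q_t$ be the sparse inner nodes of level $i$ on the path, and let $w_a=w(Q_a)$. For $a<t$, the set $Q_{a+1}$ has diameter greater than $D/2$. By the definition of a good partition, $w_{a+1}\le w_a^2/(2|Q_a|)$, that is, $2|Q_a|/w_a\le w_a/w_{a+1}$. Moreover, $w_t\ge n_{i-g}$ by (8). Hence
$$\sum_{a=1}^t\log\frac{2|Q_a|}{w_a}\le\log\frac{w_1}{w_t}+\log\frac{2|Q_t|}{w_t}\le2\varphi_i.$$
By Lemma 5 and (7), the sparse nodes contribute a factor $n^{O_\varepsilon(1)}$ to the product in property 2.

*Dense nodes.* The path has at most $2/\delta$ dense inner nodes of level $i$. To see this, note that the part $X$ of such a node is a leaf or has diameter at most $D/2$. So the next inner node of level $i$ avoids $X$, and these parts are disjoint. Each has weight at least $\delta D$, and together they have weight less than $2D$.

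Let $Q$ be any dense inner node. If $m>1$, the minimality of $m$ shows that the clusters of rank at least $m$ have weight more than $\eta/4\ge\delta\mu(Q)/8$. Each large cluster also has at least this weight. Therefore
$$\mu(Q)\psi(Q)\le\frac8\delta\Bigl(\sum_{C\subseteq Q}r_C\log(2\operatorname{rank}(C))+\sum_{C\subseteq Q\text{ large}}r_C\log n\Bigr).\tag{9}$$

We sum (9) over all dense inner nodes of the forest and collect the terms of one cluster $C$. The nodes containing $C$ form a path from a root to a leaf. At a node of level $i$ on this path, (2) and (8) give $\log(2\operatorname{rank}(C))\le\varphi_i$. The cluster can be large only if $\delta D<r_C<2D$, which holds on at most $g+1$ levels. With (7) and the bound of $2/\delta$ nodes per level, we obtain
$$\sum_{Q\text{ dense, inner}}\mu(Q)\psi(Q)\le K\mu(P)\log n\tag{10}$$
for some $K=O_\varepsilon(1)$ that does not depend on $\Lambda$. We choose $\Lambda=K/\varepsilon^2$.

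*Property 1.* The left side of (10) equals the sum, over all leaves, of the weight of the leaf times the sum of $\psi$ over its dense proper ancestors. Hence the abandoned leaves have total weight at most $\varepsilon^2\mu(P)$.

An abandoned leaf $Q$ is dense, so $\mu(Q)>\varepsilon D/2$, and (1) gives $\operatorname{cost}(Q)\le3\mu(Q)/\varepsilon$. Turning each of these leaves into a single set thus costs at most $3\varepsilon\mu(P)$ in total. A tiny leaf $Q$ costs at most $\mu(Q)+\varepsilon\mu(P)/n$ by (1), and there are at most $n$ leaves. Simple leaves are merged as in Definition 3. Adding up gives property 1.

*Property 2.* On any path, the values $\psi$ of all dense inner nodes except the last sum to at most $\Lambda\log n$. The last value is $O_\varepsilon(\log n)$, since $m\le n$ and $N\le\kappa$. By Lemma 6, the dense nodes also contribute a factor $n^{O_\varepsilon(1)}$. ∎

### 2.3 The Main Result

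The algorithm cannot recognize a good split. It therefore tries many splits and gives a smaller budget to the later ones.

> **Algorithm 2: Search$(Q,W)$**
>
> Output: for each $j\le k$, the cheapest feasible $j$-clustering of $Q$ that was found, if any.
>
> 1. Call the subroutine on $Q$ for each $j\le\kappa$ and record the results.
> 2. If $\operatorname{diam}(Q)>0$, do the following for $\nu=1,\dots,\lfloor W/2\rfloor$:
>    - Draw a partition with Split$(Q)$.
>    - Call Search$(Q',W/(2\nu))$ on each part $Q'$.
>    - For each $j\le k$, record the cheapest union of one returned clustering per part with at most $j$ clusters in total.

The last step is a knapsack dynamic program and takes polynomial time.

*Proof of Theorem 1.* For every value $\theta=d(x,y)$ with $x,y\in P$, including $\theta=0$, we join the points at distance at most $\theta$. We run Search with budget $W$ on each connected component, and combine the results by the same dynamic program. We return the best $k$-clustering found. For one value of $\theta$, the components are the roots from Section 2.2. We set $W=n^{O_\varepsilon(1)}$ to be $2n$ times the bound in property 2 of Lemma 7.

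*Running time.* We claim that at most $W^2$ calls in a run of Search$(Q,W)$ with $W\ge1$ contain any given point. This is clear for $W<2$. For $W\ge2$, induction bounds their number by
$$1+\sum_{\nu\ge1}\Bigl(\frac W{2\nu}\Bigr)^2=1+\frac{\pi^2}{24}W^2\le W^2.$$
So there are at most $n^3W^2$ calls altogether.

*Success probability.* Imagine that the budget is infinite, so that every call draws an infinite sequence of partitions. Build a good forest by using, at each inner node $Q$, the first good partition in its sequence. Let $\nu(Q)$ be the position of this partition. Conditioned on all draws at the ancestors of $Q$, the expectation of $\nu(Q)$ is $1/p(Q)$.

Fix $y\in P$. By repeated conditioning, the product of $\nu(Q)p(Q)$ over the inner nodes containing $y$ has expectation $1$. By Markov's inequality and a union bound, with probability at least $1/2$ this product is at most $2n$ for all $y$. In that case every path satisfies
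$$\prod_Q2\nu(Q)\le2n\prod_Q\frac2{p(Q)}\le W.$$
So the run with budget $W$ visits the entire good forest.

*Cost.* Merge the optimal clusters within each leaf $Q$ as in Lemma 7, say into $j_Q\le\kappa$ sets. These sets are feasible because the constraint is mergeable. Also, $\sum_Qj_Q\le|\mathscr C|\le k$. On input $(Q,j_Q)$, the subroutine loses at most a factor $\alpha$ against these sets. The dynamic programs along the forest return a feasible $k$-clustering that is at least as cheap as the union of these answers. Its cost is at most $(1+204\varepsilon)\alpha\operatorname{cost}(\mathscr C)$. Rescaling $\varepsilon$ completes the proof. ∎

For Theorem 2 we need a subroutine that works for every mergeable constraint.

**Lemma 8.** *Under any mergeable constraint, a $3/2$-approximate feasible $j$-clustering of $Q$, if one exists, can be found with $n^{O(j)}$ steps and feasibility tests. If $P\subseteq F$, it is $4/3$-approximate.*

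*Proof.* Enumerate all lists of at most $j$ balls $B(c,d(c,p))$, with $c\in F$ and $p\in Q$, that cover $Q$. Join two balls if they share a point of $Q$. The connected components induce a partition of $Q$. Return the cheapest feasible partition obtained in this way.

For the balls of an optimal solution, every part is a union of optimal clusters and hence feasible. A component with a single ball causes no loss. For any other component, take a spanning tree, weight each ball by twice its radius, and let $L$ be the total weight. The points of $Q$ covered by a subtree have diameter at most the weight of that subtree.

Let $v$ be a centroid. Let $h\le L/2$ be the weight of the heaviest subtree that remains after deleting $v$, and let $v'$ be the neighbor of $v$ in it. Let $q\in Q$ lie in both of these balls. The whole part lies within distance

- $r_v+h\le(L+h)/2$ of the center of $v$, because $2r_v\le L-h$;
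- $\max(h,L-h)=L-h$ of $q$;
- $r_{v'}+L-h\le L-h/2$ of the center of $v'$, because $2r_{v'}\le h$.

The smaller of the first and third bound is at most $3L/4$. If $q$ is a permitted center, we may also use the second bound, and the smaller of the first two is at most $2L/3$. The radii in the component sum to $L/2$. ∎

*Proof of Theorem 2.* The algorithms follow from Theorem 1 and Lemma 8. The hardness is proved in Appendix A. ∎

**Outliers.** Suppose that $P\subseteq F$ and that up to $z$ points may be discarded. Add the optimal outliers to $\mathscr C$ as singletons of radius zero. Lemmas 4–7 still hold, since they use neither the feasibility nor the optimality of $\mathscr C$. Now delete the outliers from the merged sets in a leaf. What remains are at most $\kappa$ feasible sets of no larger cost, and their number is at most the number of non-outlier clusters in the leaf. So Theorem 1 also holds with outliers, if the subroutine and the tables of Search take the number of outliers as a second budget and allow $j=0$.

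## A Omitted Proofs

*Proof of the hardness in Theorem 2.* As in [6], a point may belong to several groups. A cluster $C$ is *exactly fair* if $|C\cap G|/|C|=|G|/|P|$ for every group $G$. This constraint is mergeable.

It is NP-hard to decide whether the vertices of a $3$-uniform hypergraph $(V,E)$ can be colored red and blue without a monochromatic edge [19]. Given such a hypergraph, create two points $a^+,a^-$ for each $a\in V\cup E$, and four more points $u,u',v,v'$. The groups are

- the pairs $\{a^+,a^-\}$ for $a\in V\cup E$;
- the pairs $\{u,v\}$, $\{u',v\}$ and $\{u,v'\}$;
- the sets $\{a^+,b^+,c^+,e^+\}$ for all edges $e=\{a,b,c\}$.

Let $C\ne P$ be an exactly fair cluster. For a pair $G$, the number $|C\cap G|=2|C|/|P|$ is an integer strictly between $0$ and $2$. So $|C|=|P|/2$, and $C$ contains half of every group. Color a vertex $a$ red if $a^+\in C$, and blue otherwise. Then every edge has one or two red vertices. Hence, if no valid coloring exists, $\{P\}$ is the only feasible clustering.

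Conversely, suppose that a valid coloring exists. Let $C$ contain $u$ and $u'$. For each vertex $a$, add $a^+$ if it is red and $a^-$ if it is blue. For each edge $e$, add $e^+$ if it has one red vertex and $e^-$ if it has two. Then $C$ contains half of $P$ and half of every group, so $\{C,P\setminus C\}$ is feasible.

Place $u',u,v,v'$ on the real line at $0,2,5,6$, place all other points at $4$, and let $F=P$. Then $\{C,P\setminus C\}$ costs at most $2+1=3$, while $\operatorname{cost}(P)=4$.

For a separate center set, place $u',u,v,v'$ at $0,1,3,4$, place all other points at $2$, and let $F=\{u,v\}$. The two costs are now $2$ and $3$. In both instances, coinciding points can be moved apart with an arbitrarily small change in the ratio. ∎

## B Further Applications

**Disjoint groups.** Suppose that every point has one color. Consider a mergeable constraint which, for each cluster size $t$ and each color $h$, prescribes an interval $I_{t,h}$ for the number of points of color $h$. The interval may be empty. This covers uniform lower bounds, exact fairness and all three balance notions listed in [12], as well as their combinations.

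**Corollary 9.** *Under every such constraint, metric $k$-MSR has a randomized PTAS for arbitrary $k$ and any number of colors.*

*Proof.* For constant $j$, enumerate the at most $j$ balls and the cluster sizes $t_i$. A feasible assignment is then an integral flow with lower and upper bounds. Each point of color $h$ sends one unit to a node $(i,h)$ such that ball $i$ contains the point. This node passes an amount in $I_{t_i,h}$ to a node $i$, which has to receive exactly $t_i$ units. So the problem can be solved exactly for constant $j$, and Theorem 1 applies with $\alpha=1$. ∎

**Other ways to measure a cluster.** The proof of Theorem 1 allows the subroutine and Search to evaluate their output by any objective that is a sum over clusters. It suffices that the value of each answer of the subroutine is at most $\alpha$ times the optimal sum of radii for that call. The final value is then at most $(1+\varepsilon)\alpha$ times the optimal sum of radii.

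**Corollary 10.** *For arbitrary $k$ and any mergeable constraint that can be tested in polynomial time, there is a randomized polynomial-time $(2+\varepsilon)$-approximation for $k$-min-sum-diameters. There is also a randomized PTAS for Euclidean $k$-MSR with free centers in arbitrary dimension.*

*Proof.* For diameters, let $F=P$, so that the radius of a set is at most its diameter. In the proof of Lemma 8, each part has diameter at most $L$. Returning the feasible partition with the smallest sum of diameters therefore gives $\alpha=2$.

In Euclidean space, let $F$ consist of all averages of $\lceil1/\varepsilon^2\rceil$ input points, with repetition. The center of a minimum enclosing ball of radius $r$ is a convex combination of the enclosed points. If we sample from this combination, the average has expected squared distance at most $\varepsilon^2r^2$ from the center. So restricting the centers to $F$ loses at most a factor $1+\varepsilon$. As the subroutine we use the algorithm of [12], which computes a $(1+\varepsilon)$-approximation under any mergeable constraint in polynomial time for constant $k$ and $\varepsilon$. ∎

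The ratio $2$ for diameters is optimal even without constraints, unless P = NP [11].
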